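# A Sharp Law for Strong Target Control of Random Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many leaders are needed to control $p$ prescribed agents of a random directed network for every choice of the weights. The network is an Erdős–Rényi digraph with $n$ vertices and mean degree $\lambda\to\infty$, where $p\ge\log n$ and $\log(n/p)=o(\lambda)$. Let $r=\log_\lambda(n/p)$. If $r\to\infty$, the minimum number of leaders is $(1+o(1))\,p/\sqrt{2r}$ with high probability. If $r$ converges to a value outside a discrete exceptional set, it is $(1+o(1))\,p/s$ for an explicit integer $s$. The answer is the same for arbitrary nonzero weights, for distance-information preserving matrices and for positive weights. A polynomial-time algorithm attains it within any fixed relative error. The lower bound follows from a new necessary condition for strong targeted controllability, proved with the Borsuk–Ulam theorem.

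## I. Introduction

The interconnection graph of a dynamical network is usually known much better than the strengths of its couplings. It is therefore natural to ask what the graph alone guarantees when inputs are applied to some of the agents, called leaders. Weak structural controllability, which goes back to Lin [7], requires controllability for almost all weights. Strong structural controllability requires it for all weights, and holds exactly when the leaders form a zero forcing set [10]. This guarantee is expensive: a zero forcing set of an undirected random graph of large degree contains almost all vertices [5].

Target control aims to lower the cost by steering only a prescribed set of agents. In the weak sense it was studied by Gao et al. [3]. Their $k$-walk theory shows that one leader can steer targets reached by paths of different lengths, and they investigated the number of leaders in random networks numerically. Further conditions and complexity results appear in [2], [6], [11], [12]. Sufficient conditions in the strong sense are given in [9], [13], [14], and related distance bounds on the reachable subspace in [15], [16].

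Our starting point is the work of van Waarde, Camlibel and Trentelman [14], which is motivated by large networks with high degrees. For distance-information preserving matrices, they proved a sufficient condition in terms of distances and a necessary condition in terms of zero forcing. They also posed the minimum leader problem, showed that it is NP-hard, and proposed a heuristic.

These results do not tell how much target control actually saves. The difficulty is the lower bound. To exclude a leader set, one must find weights under which the contributions of walks of *all* lengths cancel, and a random graph has no symmetry to provide such weights. To our knowledge, even the order of the minimum number of leaders was unknown for a vanishing fraction of targets.

We make three contributions. Firstly, we prove a deterministic converse to the $k$-walk theory. If the targets are the roots of a sufficiently spread forest with $k$ layers, then strong targeted controllability forces nearly all of them to be matched to distinct pairs (leader, walk length less than $k$).

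Secondly, we find the minimum number of leaders in random digraphs, under the growth assumptions stated in the abstract. For $r\to\infty$ it is asymptotic to $p/\sqrt{2r}$ for prescribed targets, and to $p/r$ for the most favourable target set of size $p$. By comparison, in a strongly connected graph one leader suffices for almost all weights if the diagonal entries are free [7].

Thirdly, we give an asymptotically optimal leader selection algorithm for these networks. When $\lambda\ge2\log n$ and $r\to\infty$, it improves on the heuristic of [14] by an unbounded factor.

Section II collects notation and tools, and Section III formulates the problems. The results are stated and proved in Section IV. Section V concludes the paper.

## II. Preliminaries

Let $G=(V,E)$ be a simple directed graph without self-loops, with $V=\{1,\dots,n\}$. A walk may repeat vertices, whereas a path may not. Length is the number of arcs, and length zero is allowed. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Logarithms without a base are natural.

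### A. Qualitative class and subclasses

The qualitative class $\mathcal Q(G)$ consists of the real $n\times n$ matrices $X$ such that, for $i\ne j$, we have $X_{ij}\neq0$ exactly when $(j,i)\in E$. Such a matrix is *distance-information preserving* if $(X^k)_{ij}\neq 0$ whenever the distance from $j$ to $i$ is $k$. These matrices form the class $\mathcal Q_d(G)$ of [14]. Let $\mathcal Q_+(G)$ consist of the nonnegative matrices in $\mathcal Q(G)$ with zero diagonal. Then
$$\mathcal Q_+(G)\subseteq\mathcal Q_d(G)\subseteq\mathcal Q(G).$$

### B. Systems defined on graphs

Given a leader set $V_L$ and a target set $V_T$, consider
$$\dot x=Xx+Uu,\qquad y=Hx,$$
where the columns of $U$ and the rows of $H$ are the unit vectors indexed by $V_L$ and $V_T$, respectively. The system is *targeted controllable* if $(HU\ \ HXU\ \cdots\ HX^{n-1}U)$ has full row rank. We call $(G;V_L;V_T)$ targeted controllable *with respect to* a class if this holds for every $X$ in the class. The Cayley–Hamilton theorem gives the following dual test.

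**Lemma 1.** *Put $W=X^\top$. The system fails to be targeted controllable if and only if some nonzero $z\in\mathbb R^n$ supported in $V_T$ satisfies $(W^jz)_\ell=0$ for all $\ell\in V_L$ and $j\ge0$.*

A vertex $\ell$ *separates* a set $S\subseteq V_T$ if, for some $h\geq 0$, the paths of length at most $h$ from $\ell$ to $V_T$ have distinct lengths and distinct endpoints, and $S$ is the set of these endpoints. For instance, each target $t$ separates $\{t\}$. The next lemma is a form of the triangularity argument of [3], [14], [15].

**Lemma 2.** *If $V_T$ is a union of sets each separated by a leader, then $(G;V_L;V_T)$ is targeted controllable with respect to $\mathcal Q(G)$.*

*Proof.* Let $z$ be supported in $V_T$ and satisfy the equations of Lemma 1. Suppose that the leader $\ell$ separates $\{t_1,\dots,t_a\}$, at distances $j_1<\dots<j_a$. If $z$ vanishes at $t_1,\dots,t_{i-1}$, then $0=(W^{j_i}z)_\ell=(W^{j_i})_{\ell t_i}z_{t_i}$. The coefficient is the product of the weights on the unique shortest path, so $z_{t_i}=0$. By induction $z$ vanishes on every separated set, and hence $z=0$. ∎

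### C. Tools

We use three classical results.

- *Borsuk–Ulam theorem* [8]. A continuous odd map into $\mathbb R^N$, defined on the unit sphere of a Euclidean space of dimension greater than $N$, has a zero.
- *König's theorem.* In a bipartite graph, a maximum matching and a minimum vertex cover have the same size.
- *Chernoff bounds* [4]. A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb P(Y\le\mu-t)\le e^{-t^2/(2\mu)}$ for $t\geq0$. If its mean is at most $\mu$, then $\mathbb P(Y\ge(1+\delta)\mu)\le e^{-\delta^2\mu/3}$ for $0<\delta\le1$.

## III. Problem statement

Fix any class $\mathcal Q_s(G)$ with $\mathcal Q_+(G)\subseteq\mathcal Q_s(G)\subseteq\mathcal Q(G)$, for example $\mathcal Q_d(G)$. Let $m(G;V_T)$ be the least size of a set $V_L$ for which $(G;V_L;V_T)$ is targeted controllable with respect to $\mathcal Q_s(G)$.

In the random digraph $\mathbb D(n,\lambda/n)$, each ordered pair of distinct vertices is an arc with probability $\lambda/n$, independently. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. For $p=|V_T|$ define
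$$r=\frac{\log(n/p)}{\log\lambda},\qquad\text{so that}\qquad p/n=\lambda^{-r}.$$
Informally, $r$ is the distance from a typical vertex to its nearest target.

**Assumption 1.** The sequences $\lambda\le n$ and $p\le n$ satisfy $\lambda\to\infty$, $p\ge\log n$ and $\log(n/p)=o(\lambda)$. Moreover, one of the following holds:

- (R1) $r\to\infty$;
- (R2) $r\to\rho\in[0,\infty)$, where $\rho$ is not a positive integer.

The condition $\log(n/p)=o(\lambda)$ is automatic if $\lambda/\log n\to\infty$. We will often use the consequences $r+1=o(\lambda)$, $r+1=o(p)$ and $\lambda^r=e^{o(\lambda)}$.

**Problem 1.** Under Assumption 1, determine $m(G;V_T)$ asymptotically for $G=\mathbb D(n,\lambda/n)$, both for a prescribed target set and for the most favourable target set of size $p$.

**Problem 2.** For a prescribed target set, compute in polynomial time a leader set of asymptotically minimum size.

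## IV. Main results

Section IV-A states the solution to Problem 1. Section IV-B proves a deterministic necessary condition, and Section IV-C applies it to random graphs. The lower bounds follow in Section IV-D. Section IV-E gives the algorithm and the matching upper bounds.

In the probabilistic arguments $n$ is sufficiently large, and $c>0$ denotes an absolute constant.

### A. The minimum number of leaders

For integers $a\ge1$ define
$$\kappa_r(a)=a\,(r-\lfloor r\rfloor)+\binom a2,\qquad s(r)=\max\{a\ge1:\kappa_r(a)\le r\}.$$
Note that $s(r)/\sqrt{2r}\to1$ as $r\to\infty$.

**Theorem 3.** *Let $G=\mathbb D(n,\lambda/n)$ and let $V_T$ be a set of $p$ vertices fixed independently of $G$. Suppose that Assumption 1 holds. In case (R2), suppose also that $\kappa_\rho(a)\ne\rho$ for all $a\ge2$. Then w.h.p.*
$$m(G;V_T)=(1+o(1))\,\frac{p}{s(r)}.$$
*In particular, in case (R1), w.h.p.*
$$m(G;V_T)=(1+o(1))\,p\,\sqrt{\frac{\log\lambda}{2\log(n/p)}}.$$

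**Theorem 4.** *Let $G=\mathbb D(n,\lambda/n)$ and suppose that Assumption 1 holds. Then w.h.p.*
$$\min_{|V_T|=p}m(G;V_T)=(1+o(1))\,\frac{p}{\lfloor r\rfloor+1}.$$

The function $s$ has a simple interpretation. A vertex has a target at distance $j\le r$ with probability about $\lambda^{j-r}$. Hence about $p\lambda^{r-\kappa_r(a)}$ vertices have targets at $a$ different distances not exceeding $r$. Such vertices are plentiful precisely when $\kappa_r(a)<r$. The main work is to show that longer walks give no asymptotic gain.

**Example 1.** For $\lambda=\log^2n$ and $p=\lfloor\sqrt n\rfloor$, a prescribed target set needs asymptotically $\sqrt{2n\log\log n/\log n}$ leaders. In case (R2), for $\rho$ not a positive integer, the limit of $m(G;V_T)/p$ is as follows.

| $\rho$ | $[0,2)$ | $(2,4)$ | $(4,4.5)$ | $(4.5,5)$ | $(5,7)$ |
|---|---|---|---|---|---|
| leaders per target | $1$ | $1/2$ | $1/3$ | $1/2$ | $1/3$ |

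For $\rho<2$, it is thus asymptotically optimal to actuate every target directly. Note also that the cost per target is not monotone in $\rho$.

**Remark.** Suppose that $G$ is strongly connected. Every $X\in\mathcal Q_+(G)$ then has a positive eigenvector $\xi$, say $X\xi=\mu\xi$. With $D=\operatorname{diag}(\xi)$, the matrix $D^{-1}XD-\mu I$ is the negative of a positively weighted indegree Laplacian. Diagonal similarities and shifts preserve targeted controllability. Since $G$ is w.h.p. strongly connected for $\lambda\ge2\log n$, in that range both theorems also hold for directed consensus networks with unknown positive weights.

### B. Necessary condition for targeted controllability

In this subsection $G$ is an arbitrary directed graph. For $S\subseteq V$ and $k\ge1$, form the bipartite graph between $V_L\times\{0,\dots,k-1\}$ and $S$ in which $(\ell,j)$ is joined to $t$ if $G$ has a walk of length $j$ from $\ell$ to $t$. Let $\nu_k(V_L;S)$ be the size of a maximum matching. This number is nondecreasing in $S$, subadditive in $V_L$, and at most $k|V_L|$.

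**Definition 1.** A *forest with $k$ layers on $S$* consists of disjoint vertex sets $F_0=S,F_1,\dots,F_{k-1}$ and, for each $v\in F_j$ with $j\ge1$, a chosen out-neighbour in $F_{j-1}$, called its *parent*. Following parents leads from $v$ to its *root* in $S$. The vertices of $F_{k-1}$ are the *tips*.

For an integer $q\ge1$, the forest is *$q$-spreading* if, for every set $R$ of $q$ roots, fewer than $q$ vertices of $G$ have no out-neighbour among the tips with root in $R$.

**Theorem 5.** *Suppose that $G$ contains a $q$-spreading forest with $k$ layers on a set $S\subseteq V_T$. If $(G;V_L;V_T)$ is targeted controllable with respect to $\mathcal Q_+(G)$, then*
$$\nu_k(V_L;S)>|S|-4q.$$

A matching condition without the cut-off at $k$ is known to be necessary for weak structural target controllability [2]; see also [11], [12]. In a strongly connected aperiodic graph, however, one vertex has walks of all large lengths to every target. The strength of Theorem 5 lies in the cut-off. We give an example and two lemmas before the proof.

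**Example 2.** Take a complete digraph on $a_1,b_1,\dots,a_p,b_p$. Add targets $t_1,\dots,t_p$, the arcs $(a_i,t_i)$ and $(b_i,t_i)$, and arcs from every target to every $a_j$. The set $V\setminus V_T$ is zero forcing, so the necessary condition of [14] holds for every leader set. On the other hand, the arcs into the targets form a $1$-spreading forest with two layers. Each vertex reaches only one target within one step, so Theorem 5 gives $|V_L|\ge p-3$.

The first lemma is Gale's lemma in linear form. Combining it with the Borsuk–Ulam theorem is an idea from Bárány's proof of Kneser's conjecture [1], [8].

**Lemma 6.** *Let $\mathcal Z$ be the space of vectors $z$ supported in $S$ with $\sum_t t^iz_t=0$ for $0\le i\le2q-2$. Every nonzero $z\in\mathcal Z$ has at least $q$ positive and at least $q$ negative entries.*

*Proof.* Suppose that $z\in\mathcal Z$ has fewer than $q$ positive entries. The polynomial $f(x)=\prod_{t:z_t>0}(x-t)^2$ has degree at most $2q-2$, so $\sum_tf(t)z_t=0$. Therefore $z$ has no negative entry, and $\sum_tz_t=0$ gives $z=0$. The same argument applies to $-z$. ∎

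The second lemma chooses positive weights that annihilate $z$ after $k$ steps at all but a few vertices.

**Lemma 7.** *Suppose that $G$ contains a $q$-spreading forest with $k$ layers on $S$, and let $\mathbb S$ be the unit sphere of $\mathcal Z\neq\{0\}$. There is a continuous map $z\mapsto W(z)$ on $\mathbb S$ such that $W(z)^\top\in\mathcal Q_+(G)$, $W(-z)=W(z)$, and $W(z)^kz$ has fewer than $2q$ nonzero entries.*

*Proof.* By Lemma 6 and compactness, there is $\gamma>0$ such that each $z\in\mathbb S$ has $q$ entries at least $2\gamma$ and $q$ entries at most $-2\gamma$.

Let $A$ and $W_0$ be the $0/1$ matrices with $A_{vu}=1$ exactly when $(v,u)\in E$, and $(W_0)_{vu}=1$ exactly when $u$ is the parent of $v$. Let $N_v$ be the set of tips that are out-neighbours of $v$. Let $\mathcal B$ be the cube of matrices $B$ with entries in $[0,1]$ such that $B_{vu}=0$ unless $u\in N_v$. For $\tau\in[0,1]$, $z\in\mathbb S$ and $B\in\mathcal B$, put
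$$W=W_0+\tau A+B,\qquad y=W^{k-1}z,\qquad w=(W_0+\tau A)y.$$
Then $W^\top\in\mathcal Q_+(G)$ for $\tau>0$, and
$$W^kz=w+By.\tag{1}$$

First take $\tau=0$. The vector $W_0^jz$ is supported in $F_j$, and $B$ annihilates every vector that vanishes on the tips. Hence $y=y^0:=W_0^{k-1}z$ for all $B$. At a tip, $y^0$ equals the value of $z$ at its root. Also $w=0$, since no tip is a parent.

It follows that $y-y^0$ and $w$ are $\tau$ times polynomials in $(z,B,\tau)$. These vectors, and their Lipschitz constants with respect to $B$, are therefore $O(\tau)$ uniformly on $\mathbb S\times\mathcal B$.

Set $P_v=\sum_{u\in N_v}(y_u^+)^2$ and $M_v=\sum_{u\in N_v}(y_u^-)^2$. Define the matrix $\Phi(z,B)$ by
$$\Phi_{vu}=\frac{w_v^-\,y_u^+}{\max(P_v,\gamma^2)}+\frac{w_v^+\,y_u^-}{\max(M_v,\gamma^2)}\qquad(u\in N_v),\tag{2}$$
with all other entries zero. As a function of $(y,w)$, this expression is nonnegative and locally Lipschitz, and it vanishes for $w=0$. We can thus fix $\tau>0$ so small that, for all $z\in\mathbb S$, the map $\Phi(z,\cdot)$ sends $\mathcal B$ into itself with Lipschitz constant at most $1/2$, and $\|y-y^0\|_\infty\le\gamma$ on $\mathcal B$.

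By the contraction principle, $\Phi(z,\cdot)$ has a unique fixed point $B(z)$, which depends continuously on $z$. Replacing $z$ by $-z$ changes the signs of $y$ and $w$, and this interchanges the two terms of (2). Thus $B(-z)=B(z)$. Define $W(z)=W_0+\tau A+B(z)$.

If $P_v\geq\gamma^2$ and $M_v\ge\gamma^2$ at the fixed point, then $(By)_v=w_v^--w_v^+=-w_v$, so $(W^kz)_v=0$ by (1). Apply the spreading property to $q$ roots at which $z\ge2\gamma$. Their tips satisfy $y_u\ge\gamma$, so fewer than $q$ vertices have $P_v<\gamma^2$. In the same way, fewer than $q$ vertices have $M_v<\gamma^2$. ∎

*Proof of Theorem 5.* Suppose that $\nu:=\nu_k(V_L;S)\le|S|-4q$. By König's theorem, the bipartite graph defining $\nu$ has a vertex cover consisting of sets $I\subseteq V_L\times\{0,\dots,k-1\}$ and $S'\subseteq S$ with $|I|+|S'|=\nu$. With $W(z)$ from Lemma 7, consider the following functions on $\mathbb S$:
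$$z_t\quad(t\in S'),\qquad (W(z)^jz)_\ell\quad((\ell,j)\in I),\qquad \sum_{v\in V}v^i\,(W(z)^kz)_v\quad(0\le i<2q).$$
These $\nu+2q$ functions are continuous and odd, and
$$\dim\mathcal Z\ge|S|-2q+1>\nu+2q.$$
By the Borsuk–Ulam theorem they have a common zero $z$. Write $W=W(z)$.

The vector $W^kz$ has fewer than $2q$ nonzero entries. The last $2q$ equations and the Vandermonde determinant therefore give $W^kz=0$. Hence $W^jz=0$ for all $j\ge k$.

Now let $\ell\in V_L$ and $j<k$. If $(\ell,j)\in I$, then $(W^jz)_\ell=0$ by the choice of $z$. Otherwise, every vertex of $S$ reached from $\ell$ by a walk of length $j$ lies in $S'$, where $z$ vanishes. Since $W$ has zero diagonal, again $(W^jz)_\ell=0$. By Lemma 1, the system with $X=W^\top\in\mathcal Q_+(G)$ is not targeted controllable. ∎

### C. Spreading forests in random graphs

From now on $G=\mathbb D(n,\lambda/n)$ and Assumption 1 holds. Put
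$$k=\lfloor r\rfloor+2\ \text{ in case (R1)},\qquad k=\lfloor r\rfloor+1\ \text{ in case (R2)}.$$

**Theorem 8.** *Fix $\varepsilon\in(0,1)$. W.h.p. the following holds simultaneously for all $V_L$ and all $V_T$ of size $p$: if $(G;V_L;V_T)$ is targeted controllable with respect to $\mathcal Q_+(G)$, then $\nu_k(V_L;V_T)\ge(1-\varepsilon)p$.*

We construct a forest by *inspecting* ordered pairs one at a time. Given all answers so far, the uninspected pairs remain independent, each being an arc with probability $\lambda/n$.

Let $g$ be an integer, where either $g=0$, or $r\ge1$ and $1\le g\le\lfloor r\rfloor+1$. Define $\beta_0=1$ and, for $1\le j\le g$,
$$\frac1{\beta_j}=\frac{1+2^{-j}+(r+1)^{-1}}{\lambda\beta_{j-1}}+\frac{32p}{n}.\tag{3}$$
Iterating (3) gives $\lambda^{-j}\le1/\beta_j\le e^2\lambda^{-j}+64\lambda^{-r}$. Therefore
$$\lambda^{\min(j,r)}/72\le\beta_j\le\lambda^j.\tag{4}$$
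Moreover, $\beta_j\le n/(32p)$ for $j\ge1$. Since $\beta_1\ge1$, induction in (3) shows that the sequence is nondecreasing.

**Growth procedure.** Reserve a set $C\subseteq V\setminus V_T$ with $|C|\le n/(8(r+1))$. Each target forms layer $0$ of its own tree. A vertex is *free* if it belongs neither to $C$ nor to a tree.

For $j=1,\dots,g$, treat in turn each target $t$ that has not failed. Go through the free vertices $v$. For each one, inspect the pairs $(v,u)$ with $u$ in layer $j-1$ of the tree of $t$, stopping at the first arc. If an arc is found, $v$ joins layer $j$ with parent $u$. Finish with $t$ as soon as this layer has $\lceil\beta_j\rceil$ vertices. If the free vertices run out first, $t$ *fails* and its tree grows no further.

**Lemma 9.** *Any $b$ specified targets all fail with probability at most $e^{-c\lambda b}$.*

*Proof.* There is nothing to prove for $g=0$. Otherwise, consider one tree at stage $j$, condition on the past, and put $\eta=\lambda\beta_{j-1}p/n$. All trees together contain at most $2p\sum_{i\le j}\beta_i$ vertices. We have the two bounds
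$$\sum_{i\le j}\beta_i\le(\lambda+j)\beta_{j-1}\le2\lambda\beta_{j-1},\qquad \sum_{i\le j}\beta_i\le2\lambda^{r-1}+\frac{2n}{32p}\le\frac n{8p}.$$
So at least $(1-x)n$ vertices are free, where
$$x=\frac1{8(r+1)}+\min\Big(4\eta,\frac14\Big)\le\frac12.$$

Each free vertex has an arc into layer $j-1$ of the tree with probability at least
$$1-e^{-\lambda\beta_{j-1}/n}\ge\frac{\lambda\beta_{j-1}}{n(1+\eta)}.$$
The number of such vertices is binomial, with mean at least
$$\frac{\lambda\beta_{j-1}}{(1+2x)(1+\eta)}\ge\frac{\lambda\beta_{j-1}}{1+\frac1{4(r+1)}+10\eta}\ge(1+2^{-j})\beta_j.$$
The last inequality follows from (3).

By the Chernoff bound and (4), the target fails at this stage with probability at most $\exp(-4^{-j}\beta_j/3)\le e^{-\lambda/3456}$. There are at most $\lambda$ stages. Choosing a failure stage for each of the $b$ targets and multiplying conditional probabilities gives the bound $(\lambda e^{-\lambda/3456})^b$. ∎

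*Proof of Theorem 8.* Put $q=\lceil\varepsilon p/6\rceil$, $g=k-1$ and $\Lambda=\lambda^{1+\min(g-r,0)}\le\lambda$. In case (R1) we have $\Lambda=\lambda$. In case (R2), $\Lambda$ is at least a fixed positive power of $\lambda$. In both cases $\log(en/p)=o(\Lambda)$.

Fix $V_T$ and run the growth procedure with $C=\varnothing$. Let $S$ be the set of targets that do not fail. By Lemma 9, at least $q$ targets fail with probability at most $2^pe^{-c\lambda q}$.

The trees of $S$ form a forest with $k$ layers, and no pair whose head is a tip has been inspected. Any $q$ of these trees have at least $q\beta_g\geq 2$ tips. By (4), a given vertex has no arc to these tips with probability at most
$$\exp\big(-(\lambda/n)(q\beta_g-1)\big)\le e^{-\varepsilon\Lambda/864}.$$
These events are independent for different vertices. The forest therefore fails to be $q$-spreading with probability at most $2^p\binom nq e^{-\varepsilon\Lambda q/864}$.

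Both $\binom nq$ and the number $\binom np$ of target sets are at most $(en/p)^p=e^{o(\Lambda p)}$. By a union bound, w.h.p. every $V_T$ of size $p$ has a subset $S$ with $|S|>p-q$ that carries a $q$-spreading forest with $k$ layers. For any leader set achieving targeted controllability, Theorem 5 then gives $\nu_k(V_L;V_T)>p-5q\ge(1-\varepsilon)p$. ∎

### D. Lower bounds

The lower bound in Theorem 4 follows at once from Theorem 8 and $\nu_k(V_L;V_T)\le k|V_L|$. For prescribed targets we show that few vertices can use many different lengths. Let $\sigma(v)=\nu_{\lfloor r\rfloor+1}(\{v\};V_T)$.

**Lemma 10.** *For fixed $V_T$ and any integer $a\ge1$, the expected number of vertices with $\sigma(v)\ge a$ is at most $n\big(e^{-c\lambda}+6^a\lambda^{-\kappa_r(a)}\big)$.*

*Proof.* By symmetry, we may take $V_T$ to be a uniformly random set of size $p$, independent of $G$.

Explore $G$ from $v$ by breadth-first search, and put $b_j=\lambda^j\prod_{i=1}^j(1+2^{-i})\le e\lambda^j$. Suppose that at most $b_{j-1}$ vertices lie at distance $j-1$. By the Chernoff bound, more than $b_j$ lie at distance $j$ with conditional probability at most $\exp(-(\lambda/4)^j/3)$. Hence, except with probability $e^{-c\lambda}$, at most $3\lambda^j$ vertices lie within distance $j$ of $v$ for every $j\le r$.

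Condition on such a graph. If $\sigma(v)\ge a$, there are integers $\lfloor r\rfloor\ge j_1>\dots>j_a\ge0$ and distinct targets $t_i$ within distance $j_i$ of $v$. Any $a$ distinct vertices are all targets with probability at most $\lambda^{-ra}$. Writing $j_i=\lfloor r\rfloor-(i-1)-x_i$ with $x_i\ge0$, we bound the conditional probability of $\sigma(v)\geq a$ by
$$\sum_{j_1>\dots>j_a}\ \prod_{i=1}^a3\lambda^{j_i-r}\le3^a\lambda^{-\kappa_r(a)}\Big(\sum_{x\ge0}\lambda^{-x}\Big)^a\le6^a\lambda^{-\kappa_r(a)}.$$
Summing over $v$ completes the proof. ∎

*Proof of the lower bound in Theorem 3.* Fix $\varepsilon\in(0,1/2)$. In case (R1) take $a=\lceil(1+\varepsilon)\sqrt{2r}\rceil$, so that $\kappa_r(a)\ge(1+\varepsilon)r$. In case (R2) we have $s(r)=s(\rho)$ for large $n$. There we take $a=s(\rho)+1$, so that $\kappa_r(a)-r$ has a positive limit.

In both cases Lemma 10 and $\sigma(v)\le r+1$ give
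$$\mathbb E\sum_{v:\,\sigma(v)\ge a}\sigma(v)\le(r+1)\,p\lambda^r\big(e^{-c\lambda}+6^a\lambda^{-\kappa_r(a)}\big)=o(p).$$
By Markov's inequality, the sum is w.h.p. at most $\varepsilon p$. By Theorem 8 and subadditivity, w.h.p. every leader set achieving targeted controllability satisfies
$$(1-\varepsilon)p\le\sum_{\ell\in V_L}\big(\sigma(\ell)+k-\lfloor r\rfloor-1\big)\le\varepsilon p+\big(a+k-\lfloor r\rfloor-2\big)|V_L|.$$
The coefficient of $|V_L|$ is $a$ in case (R1) and $s(r)$ in case (R2). As $\varepsilon$ is arbitrary, the bound follows. ∎

The next result shows that the targets themselves are poor leaders.

**Proposition 11.** *Let $V_T$ be fixed. W.h.p., every leader set that achieves targeted controllability with respect to $\mathcal Q_+(G)$ and has at most one vertex outside $V_T$ has size at least $(1/3-o(1))p$ in case (R1), and at least $(1-o(1))p$ in case (R2).*

*Proof.* Let $h'=\lfloor r\rfloor-1$ in case (R1) and $h'=\lfloor r\rfloor$ in case (R2). The expected number of targets reachable from another target within $h'$ steps is at most $p\sum_{j=1}^{h'}\lambda^{j-r}=o(p)$.

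Consider the other targets in the matching of Theorem 8. At most $|V_L|$ of them are leaders, and at most $k=o(p)$ are matched to a leader outside $V_T$. The rest are matched using lengths greater than $h'$. Their number is at most $(k-1-h')|V_L|$, which equals $2|V_L|$ in case (R1) and $0$ in case (R2). ∎

The heuristic of [14] starts from a smallest set from which all targets are reachable, and afterwards adds only targets. For $\lambda\ge2\log n$, the initial set is w.h.p. a single vertex. In case (R1), its output therefore exceeds the optimum of Theorem 3 by a factor of at least $(1/3-o(1))\sqrt{2r}$.

### E. Leader selection algorithm

Fix $\varepsilon\in(0,1/4]$ and define
$$\begin{aligned}
h&=\big\lfloor r-\sqrt r/\log\lambda\big\rfloor,& a&=\big\lfloor(1-\varepsilon)\sqrt{2r}\big\rfloor&&\text{in case (R1)},\\
h&=\lfloor r\rfloor,& a&=s(r)&&\text{in case (R2)}.
\end{aligned}$$
Let $J=\{h-a+1,\dots,h\}$. Whenever $h\ge1$ we have
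$$(r+1)^3\,e^{ah/\lambda}\,\lambda^{h-r}\to0.\tag{5}$$
Indeed, in case (R1), $\lambda^{h-r}\le e^{-\sqrt r}$ and $ah/\lambda=o(\sqrt r)$. In case (R2), $r$ is bounded and $r-h$ has a positive limit.

---

**Algorithm 1: Leader selection by separation**

**Input:** a directed graph $G$, a target set $V_T$, and the parameters $\lambda,\varepsilon,h,a$.

**Output:** a leader set $V_L$.

1. If $a\le1$ or $h<a$, return $V_T$.
2. Reserve a set $C$ of $\lfloor n/(8(r+1))\rfloor$ non-targets, chosen without looking at $G$. Run the growth procedure with $g=h-1$.
3. Divide the targets that did not fail into $a$ groups $T_j$, $j\in J$, of equal size, leaving out fewer than $a$. Initially all targets are unassigned.
4. Process the vertices $v\in C$ in turn, as long as each group has at least $\varepsilon p/a^2$ unassigned targets.
   - For each $j\in J$, inspect the pairs $(v,u)$ with $u$ in layer $j-1$ of a tree whose root is an unassigned member of $T_j$. Stop at the first arc.
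   - If an arc is found for every $j$, *accept* $v$ and assign the $a$ roots to it. This gives one path of each length $j\in J$ from $v$ to $V_T$.
5. *Discard* each accepted vertex that has any further path of length at most $h$ to $V_T$.
6. Return the remaining accepted vertices, together with all targets not assigned to one of them.

---

**Theorem 12.** *Algorithm 1 runs in polynomial time, and its output makes $(G;V_L;V_T)$ targeted controllable with respect to $\mathcal Q(G)$. Under the hypotheses of Theorem 3, w.h.p. $|V_L|\le(1+3\varepsilon)p/s(r)$.*

*Proof.* A retained vertex separates the targets assigned to it, and every other target is a leader. Lemma 2 gives targeted controllability.

Step 5 can be done by breadth-first search. One checks that no other target lies within distance $h$, and that deleting any arc of a found path puts its endpoint at distance greater than $h$. The running time is therefore polynomial.

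The size bound is trivial if $a=1$, so let $a\ge2$. Put $K=\sum_{j\in J}(r-j)$. In case (R1), $K\le(1-\varepsilon)^2r+o(r)$. In case (R2), $K\to\kappa_\rho(a)<\rho$. Thus $K\le(1-\theta)r$ for some constant $\theta>0$. In particular $\min J\ge1$, so the algorithm passes Step 1. At most $p/a$ vertices are accepted. We bound the three kinds of targets that are returned in Step 6.

*Targets outside the groups.* By Lemma 9, their expected number is at most $pe^{-c\lambda}+a$. This is $o(p/a)$, because $a^2=O(r+1)=o(p)$ and $a\le\lambda$.

*Unassigned targets in the groups.* While Step 4 runs, (4) shows that at least $\varepsilon p\lambda^{j-1}/(72a^2)$ uninspected pairs are available for each $j$. An arc is found among them with probability at least $\varepsilon\lambda^{j-r}/(144a^2)$. The sets of pairs for different $j$ are disjoint. Given the past, each processed vertex is therefore accepted with probability at least
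$$\alpha=\Big(\frac{\varepsilon}{144a^2}\Big)^a\lambda^{-K}.$$
In both regimes,
$$\frac{\alpha|C|}{p}\ge\Big(\frac{\varepsilon}{144a^2}\Big)^a\frac{\lambda^{\theta r}}{9(r+1)}\to\infty.$$
A binomial variable with parameters $|C|$ and $\alpha$ thus exceeds $p$ w.h.p., whereas at most $p$ vertices can be accepted. So w.h.p. Step 4 stops because the groups are depleted. All groups are depleted at the same rate, and hence fewer than $\varepsilon p/a$ of their targets remain unassigned.

*Targets assigned to discarded vertices.* Call the arcs found in Steps 2 and 4 *known*. Each vertex is the tail of at most $a$ known arcs. Let $Y_j$ be the number of paths of $j$ known arcs that end in $V_T$. At most $2p\lambda^j$ of these paths start in a tree, by (4). The expected number starting in $C$ is at most $|C|(\lambda/n)\cdot2p\lambda^{j-1}$. Hence $\mathbb EY_j\le4p\lambda^j$.

Condition on Steps 2–4 and let $v$ be accepted. The only paths of known arcs from $v$ to $V_T$ are the $a$ paths found in Step 4. Any further path uses an uninspected pair. Split such a path at its last uninspected pair, leaving an initial part of length $i$ and a known final part of length $j$. The expected number of paths of length $i$ from $v$ is at most $(\lambda+a)^i$. Distinct uninspected pairs are independent, so $v$ is discarded with conditional probability at most
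$$\sum_{i+j<h}(\lambda+a)^i\,\frac\lambda n\,Y_j.$$
This bound does not depend on $v$. Its expectation is at most $4h^2e^{ah/\lambda}\lambda^{h-r}$, which is $o(1/a)$ by (5). The expected number of targets assigned to discarded vertices is therefore $o(p/a)$.

Markov's inequality now gives $|V_L|\le(1+\varepsilon+o(1))p/a$ w.h.p. Since $a\ge(1-\varepsilon-o(1))s(r)$ and $(1+\varepsilon)/(1-\varepsilon)<1+3\varepsilon$, the theorem follows. ∎

As $\varepsilon$ is arbitrary, this completes the proof of Theorem 3 and solves Problem 2 under the same hypotheses.

*Proof of the upper bound in Theorem 4.* Use $h$ as above, so that $h+1=(1+o(1))(\lfloor r\rfloor+1)$. If $h=0$, take $V_L=V_T$. Otherwise $p\le n/2$, and we build disjoint paths one after another.

Start at an unused vertex. Extend the path by inspecting pairs from its end to unused vertices until an arc is found. End the path when it has length $h$, when no arc is found, or when $p$ vertices have been used in total. Let $V_T$ consist of the $p$ used vertices. Each extension fails with conditional probability at most $e^{-\lambda/2}$. Hence w.h.p. there are $(1+o(1))p/(h+1)$ paths.

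The first vertex of a path separates the vertices of that path, unless it has a further path of length at most $h$ to $V_T$. Such a further path contains an uninspected pair, and the head of the last one lies in $V_T$. The conditional probability of this event is at most
$$\sum_{i<h}(\lambda+1)^i\,\frac{\lambda p}{n}\le he^{h/\lambda}\lambda^{h-r}=o\Big(\frac1{h+1}\Big),$$
by (5). Take as leaders all first vertices, together with all vertices of the paths for which this event occurs. The expected number of the latter is $o(p/(h+1))$. Markov's inequality and Lemma 2 complete the proof. ∎

## V. Conclusions

We have determined the asymptotic number of leaders for strong target control of random directed networks satisfying Assumption 1, apart from a discrete set of limits of $r$. For $r\to\infty$, an optimal leader set serves about $\sqrt{2r}$ prescribed targets per leader, and about $r$ targets per leader if the targets may be chosen. Knowing that the weights are positive or distance-information preserving does not change these numbers to first order.

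The lower bounds rest on a deterministic necessary condition. In the presence of a spreading forest, positive weights can cancel all long walks, so only short walks provide guarantees. The matching algorithm finds its leaders among rare vertices that reach targets at many different short distances.

Several questions remain open. Our results do not cover bounded mean degree, symmetric weights or the exceptional limits of $r$. They also do not give an exact graph-theoretic characterization of strong targeted controllability for arbitrary graphs. Since Theorem 5 does not depend on the random model, it may be useful for networks with heterogeneous degrees as well.
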